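\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}[2]{D(#1\|#2)}
\newcommand{\er}{\mathit{er}}
\newcommand{\erhat}{\widehat{\mathit{er}}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Fcal}{\mathcal{F}}

\title{Meta-Learning Bounds by Nesting a Single-Task Bound:\\ A Short Proof of the Amit--Meir Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A meta-learner uses finitely many tasks to choose a prior for tasks it has not yet seen. Amit and Meir bounded the resulting transfer error by the empirical error, a complexity term for each task, and a complexity term for the environment. We give a shorter proof of their theorem. The single-task PAC-Bayes bound, once truncated, is treated as the loss of a prior on a task, and PAC-Bayes is applied to this loss. The argument needs no joint distribution over priors and hypotheses, no chain rule for the KL divergence and no union bound. We prove everything from Hoeffding's lemma, including the single-task bound. The conclusion is somewhat stronger than the original one: the hyper-posterior divergence and the confidence parameter drop out of the task terms.
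\end{abstract}

\section{Introduction}

How well a learner does on a small sample depends on the assumptions it starts with. In meta-learning these assumptions are themselves estimated, from other tasks. \citet{baxter2000model} made this a statistical problem by letting tasks be independent draws from an unknown environment, and \citet{pentina2014pac} cast it in PAC-Bayes terms, with a prior over hypotheses as the object to be transferred. The main theorem of \citet[Theorem 2]{amit2018meta} is a generalization bound in this setting. It allows an arbitrary base learner, and its complexity terms depend on the individual sample size of each task.

The obstacle to such a bound is that the learned prior depends on the data, so a single-task PAC-Bayes bound cannot be applied to it. Amit and Meir deal with this by moving to a space of prior--hypothesis pairs. They apply McAllester's bound on that space for each of the $n$ observed tasks, decompose the resulting divergences, apply the bound once more across tasks, and intersect the $n+1$ events.

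This work can be avoided, because a bound on the transfer error does not require any guarantee for the observed tasks. It is enough that, for each \emph{fixed} prior, the single-task bound rarely fails on a \emph{fresh} task. The value of that bound can then serve as the loss of the prior, and choosing a prior becomes an ordinary learning problem with $n$ examples.

This paper offers \textit{(i)} a self-contained proof of the Amit--Meir theorem along these lines, with the original hypotheses and constants, which uses a single event on the observed data; \textit{(ii)} a sharper inequality, reached on the way; and \textit{(iii)} a version in which any single-task guarantee may be substituted.

\paragraph{Related Work}
The task-by-task scheme of \citet{amit2018meta} recurs in later work, e.g., \citet{yin2020meta}. \citet{rezazadeh2022general} rederives their bound from a general inequality for convex comparison functions; that derivation keeps the joint distributions and the division of the confidence parameter among tasks. Following \citet{pentina2014pac}, \citet{zakerinia2024more} and \citet{zakerinia2025fast} change measure on tuples that contain a prior and all $n$ hypotheses, and combine the result with a separate environment-level event. Their bounds have a different form, and we do not claim to improve on them.

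The order of our argument comes from another line of work. \citet{maurer2005algorithmic} relates the transfer error to the mean of an empirical per-task quantity, and then bounds that mean across tasks. \citet{farid2021generalization} do this with uniform stability inside a task and PAC-Bayes across tasks, so their task penalty is a constant. Closest to us, \citet{riou2023bayes} use the within-task PAC-Bayes objective as a meta-level loss, and obtain excess-risk bounds in expectation for Gibbs posteriors. For an arbitrary base learner the task penalty is random and unbounded. What we add is a truncation that handles this, and the observation that its bias fits within the constants of Amit and Meir.

Our proof of the single-task bound uses standard tools: the change of measure of \citet{donsker1975asymptotic} and Gaussian averaging of a moment generating function \citep[Theorem 2.6]{wainwright2019high}. The resulting moment bound was used for PAC-Bayes bounds by \citet{hellstrom2020generalization}.

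\section{Preliminaries: PAC-Bayes Learning}

\subsection{Single-Task Setting}

Fix an example space $\mathcal{Z}$, a hypothesis space $\Hcal$ and a loss $\ell:\Hcal\times\mathcal{Z}\to[0,1]$. Write $\Mcal$ for the set of probability distributions on $\Hcal$. Given a distribution $\Dcal$ on $\mathcal{Z}$ and a sample $S=(z_1,\dots,z_m)\sim\Dcal^m$, the \emph{expected error} and the \emph{empirical error} of $Q\in\Mcal$ are
\[
\er(Q,\Dcal)\triangleq\E_{h\sim Q}\E_{z\sim\Dcal}\ell(h,z),
\qquad
\erhat(Q,S)\triangleq\E_{h\sim Q}\frac1m\sum_{j=1}^m\ell(h,z_j).
\]
The KL divergence is $\KL{Q}{P}\triangleq\E_{Q}\log\frac{dQ}{dP}\ge0$ if $Q\ll P$, and $+\infty$ otherwise. As usual, all functions that we integrate are assumed jointly measurable. A complexity term with a zero denominator is read as $+\infty$.

\subsection{Single-Task Generalization Bound}

We state the single-task bound in general notation, since it will be used at both levels. The quantity $r$ to be bounded is allowed to differ slightly from the mean of the loss.

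\begin{Theorem}[PAC-Bayes bound with bias]\label{thm:single}
Let $X_1,\dots,X_k$ be i.i.d.\ elements of $\mathcal{X}$. Fix a distribution $\pi$ on a space $\Fcal$, and functions $g:\Fcal\times\mathcal{X}\to[0,1]$ and $r:\Fcal\to[0,1]$ with $|r(f)-\E g(f,X_1)|\le b$ for all $f\in\Fcal$. Let $\delta\in(0,1]$. With probability at least $1-\delta$, every distribution $\rho$ on $\Fcal$ satisfies
\[
\E_{f\sim\rho}r(f)\le\frac1k\sum_{j=1}^k\E_{f\sim\rho}g(f,X_j)
+\sqrt{\frac{\KL{\rho}{\pi}+\log\frac{\sqrt k}{\delta}+2k^2b^2}{2(k-1)}}.
\]
\end{Theorem}

The proof, in section \ref{sect:technical}, is the standard one for $b=0$. The bias only shifts the center of a Gaussian integral. Taking $g=\ell$, $r(h)=\E_{z\sim\Dcal}\ell(h,z)$ and $b=0$ gives a form of the bound of \citet{mcallester1999pac}: for a fixed prior $P\in\Mcal$, with probability at least $1-\delta$ over $S\sim\Dcal^m$,
\begin{equation}\label{eq:single}
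\er(Q,\Dcal)\le\erhat(Q,S)+\sqrt{\frac{\KL{Q}{P}+\log\frac{\sqrt m}{\delta}}{2(m-1)}}
\qquad\text{for all }Q\in\Mcal.
\end{equation}

\section{PAC-Bayes Meta-Learning}

\subsection{Meta-Learning Setting}

The setting is that of \citet{amit2018meta}. A \emph{task} $T=(\Dcal,m,S)$ is generated by drawing $(\Dcal,m)$ from an environment $\tau$ and then drawing $S\sim\Dcal^m$. The meta-learner sees the samples $S_1,\dots,S_n$ of $n$ independent tasks $T_i=(\Dcal_i,m_i,S_i)$. A \emph{base learner} is a fixed map that sends a sample $S$ and a prior $P\in\Mcal$ to a posterior $Q(S,P)\in\Mcal$.

A \emph{hyper-prior} $\Pcal$ is a distribution on $\Mcal$ chosen before the data are seen. A \emph{hyper-posterior} $\Qcal$ is a distribution on $\Mcal$ that may depend on them. The \emph{transfer errors} of a prior and of a hyper-posterior are
\[
\er(P,\tau)\triangleq\E_{(\Dcal,m)\sim\tau}\ \E_{S\sim\Dcal^m}\er\big(Q(S,P),\Dcal\big),
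\qquad
\er(\Qcal,\tau)\triangleq\E_{P\sim\Qcal}\er(P,\tau).
\]

\subsection{Meta-Learning Generalization Bound}

Let $B(P,S)$ be the right-hand side of \eqref{eq:single} for the output of the base learner, with confidence parameter $1/(2n)$:
\begin{equation}\label{eq:B}
B(P,S)\triangleq\erhat\big(Q(S,P),S\big)+\sqrt{\frac{\KL{Q(S,P)}{P}+\log(2n\sqrt m)}{2(m-1)}},
\end{equation}
where $m$ is the size of $S$.

\begin{Theorem}[Meta-learning bound]\label{thm:meta}
Fix a base learner, a hyper-prior $\Pcal$ and $\delta\in(0,1]$. With probability at least $1-\delta$ over $T_1,\dots,T_n$, every hyper-posterior $\Qcal$ satisfies
\begin{equation}\label{eq:sharp}
\er(\Qcal,\tau)\le\frac1n\sum_{i=1}^n\E_{P\sim\Qcal}B(P,S_i)
+\sqrt{\frac{\KL{\Qcal}{\Pcal}+\log\frac{2\sqrt n}{\delta}}{2(n-1)}},
\end{equation}
and consequently, with $Q_i\triangleq Q(S_i,P)$,
\begin{align}
\er(\Qcal,\tau)\le{}&\frac1n\sum_{i=1}^n\E_{P\sim\Qcal}\erhat(Q_i,S_i)
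+\frac1n\sum_{i=1}^n\sqrt{\frac{\KL{\Qcal}{\Pcal}+\E_{P\sim\Qcal}\KL{Q_i}{P}+\log\frac{2nm_i}{\delta}}{2(m_i-1)}}\nonumber\\
&+\sqrt{\frac{\KL{\Qcal}{\Pcal}+\log\frac{2n}{\delta}}{2(n-1)}}.\label{eq:AM}
\end{align}
\end{Theorem}

Inequality \eqref{eq:AM} is Theorem 2 of \citet{amit2018meta}. Inequality \eqref{eq:sharp} shows that $\KL{\Qcal}{\Pcal}$ and $\delta$ are needed only in the environment term.

The proof is in section \ref{sect:proof} and has two steps. Define the loss of a prior on a task to be the smaller of the base learner's expected error and its bound $B$. The first step notes that, by \eqref{eq:single}, the mean of this loss is within $1/(2n)$ of the transfer error. The second step applies Theorem \ref{thm:single} to this loss.

Like the original proof, ours uses a single-task inequality at each of the two levels. The saving comes from what the first step has to deliver. In the original proof it delivers $n$ random events, each uniform over hyper-posteriors. The uniformity is the reason for the space $\Mcal\times\Hcal$ and the KL chain rule, and the number of events is the reason for the union bound. Here the first step delivers a deterministic inequality for each prior, in which the observed data do not appear. None of these three devices is then needed.

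\section{Discussion and Future Work}

The Amit--Meir theorem follows by applying the single-task PAC-Bayes bound to its own right-hand side. The dependence of the prior on the data is paid for once, at the level of the environment. The form of the inner bound plays no role, so it can be replaced by any other valid guarantee (section \ref{sect:alternative}).

Two limitations suggest further work. First, the shorter route gives no estimate of the expected error on an individual observed task. The original proof obtains one along the way, although it is not part of the theorem. Second, we have treated only square-root bounds. It would be interesting to see whether nesting also shortens the proofs of fast-rate bounds with unequal sample sizes \citep{zakerinia2025fast}.

\appendix
\section{Supplementary Material}

\subsection{Proof of the Meta-Learning Bound}\label{sect:proof}

For a prior $P$ and a task $T=(\Dcal,m,S)$, put
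\[
g(P,T)\triangleq\min\big\{\er\big(Q(S,P),\Dcal\big),\ B(P,S)\big\}\in[0,1].
\]

\paragraph{First step}
Fix $P$. For each value of $(\Dcal,m)$, inequality \eqref{eq:single} with confidence parameter $1/(2n)$ shows that the difference $\er(Q(S,P),\Dcal)-g(P,T)$ is nonzero with probability at most $1/(2n)$. This difference always lies in $[0,1]$. Taking its expectation over $T$ gives
\begin{equation}\label{eq:bias}
0\le\er(P,\tau)-\E_{T}g(P,T)\le\frac1{2n}\qquad\text{for every }P\in\Mcal.
\end{equation}

\paragraph{Second step}
By \eqref{eq:bias}, Theorem \ref{thm:single} applies to the i.i.d.\ tasks $T_1,\dots,T_n$ and the loss $g$, with
\[
k=n,\qquad\Fcal=\Mcal,\qquad\pi=\Pcal,\qquad r(P)=\er(P,\tau),\qquad b=\frac1{2n}.
\]
Since $g(P,T_i)\le B(P,S_i)$ and $2n^2b^2=\frac12<\log2$, its conclusion implies \eqref{eq:sharp} for all $\Qcal$.

To obtain \eqref{eq:AM}, substitute \eqref{eq:B} into \eqref{eq:sharp} and move $\E_{P\sim\Qcal}$ under the square root by concavity. Then use $\KL{\Qcal}{\Pcal}\ge0$, $\sqrt{m_i}\le m_i/\delta$ and $\sqrt n\le n$. \qed

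\subsection{Meta-Learning Bounds from Other Single-Task Guarantees}\label{sect:alternative}

The proof of \eqref{eq:sharp} used only that $B\ge0$ and that, with $\eta=1/(2n)$,
\begin{equation}\label{eq:valid}
\Prob_{S\sim\Dcal^m}\Big\{\er\big(Q(S,P),\Dcal\big)>B(P,S)\Big\}\le\eta
\qquad\text{for each fixed }P,\Dcal,m.
\end{equation}
So \eqref{eq:sharp} holds unchanged for every such $B$, whether it comes from another PAC-Bayes bound, from stability or from sample compression.

If $B\ge0$ satisfies \eqref{eq:valid} with some other $\eta$, the first step gives $\er(P,\tau)\le\E_Tg(P,T)+\eta$. Theorem \ref{thm:single} with $r(P)=\E_Tg(P,T)$ and $b=0$ then shows that, with probability at least $1-\delta$, every $\Qcal$ satisfies
\[
\er(\Qcal,\tau)\le\frac1n\sum_{i=1}^n\E_{P\sim\Qcal}B(P,S_i)+\eta
+\sqrt{\frac{\KL{\Qcal}{\Pcal}+\log\frac{\sqrt n}{\delta}}{2(n-1)}}.
\]
In this form the task terms need not depend on $n$.

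\subsection{Technical Lemma and Proof of the Single-Task Bound}\label{sect:technical}

\begin{Lemma}[\citealp{hoeffding1963probability}]\label{lem:hoeffding}
If $Y$ takes values in $[0,1]$, then $\E e^{\lambda(\E Y-Y)}\le e^{\lambda^2/8}$ for every $\lambda\in\mathbb{R}$.
\end{Lemma}

\begin{proof}
The logarithm of the left side vanishes at $\lambda=0$, as does its derivative. Its second derivative is the variance of $Y$ under an exponentially tilted law, and so is at most $1/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}]
We may assume $k\ge2$. Let $\Delta(f)\triangleq r(f)-\frac1k\sum_{j}g(f,X_j)$. Fix $f$ and put $\beta\triangleq\E\Delta(f)$, so that $|\beta|\le b$. By independence and Lemma \ref{lem:hoeffding},
\[
\E e^{\lambda\Delta(f)}\le e^{\lambda\beta+\lambda^2/(8k)}\qquad\text{for all }\lambda\in\mathbb{R}.
\]
Set $\lambda=2\sqrt{k-1}\,x$ and integrate both sides against the standard Gaussian density in $x$. By Tonelli's theorem,
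\[
\E e^{2(k-1)\Delta(f)^2}
\le\frac1{\sqrt{2\pi}}\int_{\mathbb{R}}e^{2\sqrt{k-1}\,\beta x-x^2/(2k)}\,dx
=\sqrt k\,e^{2k(k-1)\beta^2}\le\sqrt k\,e^{2k^2b^2}.
\]
Average over $f\sim\pi$ and apply Markov's inequality. With probability at least $1-\delta$,
\[
Z\triangleq\E_{f\sim\pi}e^{2(k-1)\Delta(f)^2}\le\frac{\sqrt k}{\delta}\,e^{2k^2b^2}.
\]
This event does not involve $\rho$. If $\KL{\rho}{\pi}=\infty$ there is nothing to prove. Otherwise let $w=d\rho/d\pi$. Jensen's inequality, for the square and then for the logarithm, gives
\[
2(k-1)\Big(\E_{f\sim\rho}\Delta(f)\Big)^2-\KL{\rho}{\pi}
\le\E_{f\sim\rho}\log\frac{e^{2(k-1)\Delta(f)^2}}{w(f)}
\le\log\E_{f\sim\rho}\frac{e^{2(k-1)\Delta(f)^2}}{w(f)}
\le\log Z.
\]
Inserting the bound on $Z$ and solving for $\E_{f\sim\rho}\Delta(f)$ proves the theorem.
\end{proof}

\end{document}
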